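# The Cost of Compiling Preferences with a Fixed Set of Rule Schemas

Claude

*Autonomous unpublished manuscript*

## Abstract

Delgrande, Schaub, and Tompits compile an ordered logic program into a regular one by tagging its rules and adding a few control schemas. One of these schemas lists all $k$ rule names. We determine the cost of making the control schemas independent of $k$, assuming that they are function-free, see the program only through its tags and preference atoms, and have no built-in predicate except equality. With at most $v$ variables per schema, and for all large $k$, some preferred answer set is then represented by at least $\bigl(k/((1+O(v^{-1/5}))v)\bigr)^k$ answer sets. This holds even with disjunction, and for every semantics that obeys the two principles of Brewka and Eiter and keeps all answer sets under the empty order. For the original semantics and $v\ge3$, we show that $\lceil k/(v-1)\rceil^k$ answer sets suffice. If such schemas may depend on $k$, a one-to-one translation needs control schemas of size $\Omega(k)$ without disjunction, while $O(\log k)$ suffices with it. The lower bounds rest on an order bound for permutation groups.

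## Introduction

A preference between two rules asks a reasoner to wait: the weaker rule should not be used until the stronger one has been dealt with. When there are many stronger rules, the reasoner must wait for all of them. A local regulation, for instance, takes effect only after every overriding statute has been examined.

Delgrande, Schaub, and Tompits (2000a) express this waiting inside an extended logic program. Their translation $\mathcal T$ has two parts. The first attaches *tags* to each rule, which release the rule and report whether it was applied or blocked. The second is a short list of schemas that decide when a rule is released. Other strategies are to be obtained by exchanging this second part, which we call the *control program*. Each preferred answer set corresponds to exactly one answer set of the translation.

The control program of $\mathcal T$ is almost a finite axiomatisation of preference. The exception is one schema whose body enumerates all $k$ names. The authors point out this dependence, and their journal version calls the schema a potential bottleneck (Delgrande, Schaub, & Tompits 2003). Their compiler also grounds rules with variables before translating them.

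We ask how far these features can be improved when equality is the only built-in predicate. One remedy is to guess a total order of the names and traverse it, which produces $k!$ copies of each preferred answer set. We show that this remedy is close to optimal. The lower bounds in the first two items hold for any semantics that obeys the principles of Brewka and Eiter (1999) and is standard under the empty order.

1. A fixed function-free control program, even a disjunctive one, must produce $k!/2^{O(k)}$ copies in the worst case. With $v$ variables per schema, guessing an ordered partition into classes of size $v-1$ gives the optimal base of the exponential, asymptotically in $v$.
2. A normal, function-free control program written for a single $k$ needs size $\Omega(k)$ to be one-to-one. So the long schema is optimal up to a constant factor. With disjunction, size $O(\log k)$ suffices.
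3. There is a three-line ordered program with variables for which the bound of item 1 applies to every function-free translation that is independent of the data and leaves unnamed rules unchanged, whether or not it uses tags.

The next section fixes notation. We then introduce control programs and give the construction, after which we prove the lower bounds. Variables and disjunction are treated afterwards. We close with related work and a short summary.

## Definitions and Notation

A *literal* is an atom or its classical negation. A *rule* $r$ has a nonempty disjunction of literals as its head, a set $\mathit{body}^+(r)$ of prerequisites, and a set $\mathit{body}^-(r)$ of literals under *not*. A program is *normal* if no head is a proper disjunction. A constraint $\leftarrow B$ abbreviates $f\leftarrow B,\mathit{not}\,f$ with $f$ new.

For a ground program $\Gamma$, the reduct $\Gamma^Y$ drops each rule with $\mathit{body}^-(r)\cap Y\ne\emptyset$ and removes the negative bodies of the others. A set is *closed* under $\Gamma^Y$ if it contains a head literal of every rule of $\Gamma^Y$ whose body it contains. An *answer set* is a consistent set $Y$ that is minimal among the sets closed under $\Gamma^Y$. We disregard the inconsistent answer set throughout. A rule *fires* in $Y$ if $\mathit{body}^+(r)\subseteq Y$ and $\mathit{body}^-(r)\cap Y=\emptyset$. An answer set is *generated by* the set of rules that fire in it.

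A *schema* is a rule that may contain variables, function symbols, and tests $s=t$ and $s\neq t$. There are no other built-in predicates. An *instance* is a schema together with a substitution of Herbrand terms for its variables that makes the tests true. A set of schemas stands for its instances, with the tests deleted. Its *width* is the largest number of variables in one schema. It is *function-free* if all its terms are variables or constants.

An *ordered program* $\Pi$ is a finite normal program over propositional *regular* atoms and preference atoms $n_i\prec n_j$. Here $n_1,\dots,n_k$ are constants naming $k$ of its rules, and $n_i\prec n_j$ gives priority to the rule named $n_j$. As in the original compiler, the remaining rules are unnamed. A *statically ordered* program $(\Pi,<)$ consists of named rules over regular atoms and a strict partial order $<$ on them. The order is represented by unnamed preference facts.

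The program $\mathrm{Tag}(\Pi)$ contains the unnamed rules of $\Pi$ and, for each rule $r$ with name $n$:

$$
\begin{array}{ll}
\mathsf{name}(n)\leftarrow & \\
\mathit{head}(r)\leftarrow \mathsf{ap}(n) & \\
\mathsf{ap}(n)\leftarrow \mathsf{ok}(n),\mathit{body}(r) & \\
\mathsf{bl}(n)\leftarrow \mathsf{ok}(n),\mathit{not}\,L & (L\in \mathit{body}^+(r))\\
\mathsf{bl}(n)\leftarrow \mathsf{ok}(n),L & (L\in \mathit{body}^-(r)).
\end{array}
$$

Apart from the $\mathsf{name}$ facts, the translation $\mathcal T(\Pi)$ of Delgrande, Schaub, and Tompits is $\mathrm{Tag}(\Pi)$ together with

$$c_1:\quad \mathsf{ok}(x)\leftarrow \mathsf{ok}'(x,n_1),\dots,\mathsf{ok}'(x,n_k)$$

and the following set $C_0$:

$$
\begin{array}{ll}
\mathsf{ok}'(x,y)\leftarrow \mathit{not}\,(x\prec y) & x\prec z\leftarrow x\prec y,\ y\prec z\\
\mathsf{ok}'(x,y)\leftarrow x\prec y,\ \mathsf{ap}(y)\qquad & \neg(y\prec x)\leftarrow x\prec y\\
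\mathsf{ok}'(x,y)\leftarrow x\prec y,\ \mathsf{bl}(y). &
\end{array}
$$

The *preferred answer sets* of $\Pi$ are the restrictions of the answer sets of $\mathcal T(\Pi)$ to the language of $\Pi$.

We shall use the following observation: *a consistent set $W$ closed under $\mathcal T(\Pi)^W$ contains every $\mathsf{ok}(n)$.* Indeed, $\prec$ is a strict partial order in $W$, and $\mathsf{ok}(n)\in W$ implies $\mathsf{ap}(n)\in W$ or $\mathsf{bl}(n)\in W$. So the claim follows by downward induction along $\prec$. In particular, a preferred answer set determines all tags, and $\mathcal T$ is one-to-one.

## Control Programs

We first say which strategies our lower bounds cover.

**Definition 1.** A *preference semantics* selects, for each statically ordered program $(\Pi,<)$, some answer sets of $\Pi$. It is *principled* if the following hold.

- **(0)** If $<$ is empty, all answer sets are selected.
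- **(I)** If answer sets $X_1$ and $X_2$ are generated by $R\cup\{r_1\}$ and $R\cup\{r_2\}$, where $r_1,r_2\notin R$ and $r_1<r_2$, then $X_1$ is not selected.
- **(II)** If $X$ is selected for $(\Pi,<)$ and $\mathit{body}^+(r)\not\subseteq X$, then $X$ is selected for $(\Pi\cup\{r\},<')$ whenever $<'$ agrees with $<$ on $\Pi$.

Conditions (I) and (II) are the principles of Brewka and Eiter (1999), whose own semantics is principled. So is the semantics given by $\mathcal T$ (Delgrande, Schaub, & Tompits 2000a, Theorems 5 and 6).

**Definition 2.** A *control program* is a finite set $C$ of schemas in which no regular atom occurs. It may use tags, preference atoms, names, and any auxiliary symbols. We put $\mathcal T_C(\Pi)=\mathrm{Tag}(\Pi)\cup C$.

We say that $C$ *implements* a semantics *on $k$ rules* if, for every statically ordered program with $k$ rules and every naming of them, the regular parts of the answer sets of $\mathcal T_C(\Pi,<)$ are exactly the selected answer sets. The *multiplicity* $\mu_C(k)$ is the supremum, over these programs, of the number of answer sets of $\mathcal T_C(\Pi,<)$ with the same regular part.

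Thus $C_0\cup\{c_1\}$ has multiplicity 1, but serves only one value of $k$. Our first result gives control programs that serve all $k$. Let

$$M(k,b)=\frac{k!}{(b!)^{\lfloor k/b\rfloor}\,(k\bmod b)!}.$$

This counts the ordered partitions of $k$ names into classes of size $b$, where the last class may be smaller. Hence $M(k,b)\le\lceil k/b\rceil^k$.

**Theorem 1.** *For each $v\ge3$ there is a normal, function-free control program $C_v$ of width $v$, without constants, with the following property. For every ordered program $\Pi$ with $k\ge1$ names, static or dynamic, restriction maps the answer sets of $\mathcal T_{C_v}(\Pi)$ onto those of $\mathcal T(\Pi)$, and each of the latter arises exactly $M(k,v-1)$ times.*

*Proof.* Put $b=v-1$ and $\bar y=y_1,\dots,y_b$. Let $\mathit{Same}$ abbreviate $eq(y_1,y_2),\dots,eq(y_1,y_b)$. The program $C_v$ consists of $C_0$ and two further groups. The first is:

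$$
\begin{array}{l}
lt(x,y)\leftarrow \mathit{not}\,ge(x,y)\qquad\quad ge(x,y)\leftarrow \mathit{not}\,lt(x,y)\\
\leftarrow lt(x,y),lt(y,x)\qquad\quad \leftarrow lt(x,z),ge(x,y),ge(y,z)\\
eq(x,y)\leftarrow ge(x,y),ge(y,x)\qquad\quad gap(x,z)\leftarrow lt(x,y),lt(y,z)\\
\mathit{nonfirst}(y)\leftarrow lt(x,y)\qquad\quad \mathit{nonlast}(x)\leftarrow lt(x,y)\\
\mathit{miss}(\bar y)\leftarrow \mathit{Same},\ eq(y_1,z),\ z\ne y_1,\dots,z\ne y_b\\
\leftarrow \mathit{miss}(\bar y),\ y_i\ne y_j\ (\text{all } i<j)\\
\leftarrow \mathit{Same},\ \mathit{not}\,\mathit{miss}(\bar y),\ y_1=y_2,\ \mathit{nonlast}(y_1).
\end{array}
$$

The first four schemas guess a strict weak order, that is, an ordered partition of the names. The condition "$\mathit{Same},\ \mathit{not}\,\mathit{miss}(\bar y)$" says that $\bar y$ lists a whole class, possibly with repetitions. The last two constraints exclude classes larger than $b$ and non-final classes smaller than $b$. So this group has exactly $M(k,b)$ answer sets.

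The second group is:

$$
\begin{array}{l}
\mathit{done}(x,y_1)\leftarrow \mathit{Same},\ \mathit{not}\,\mathit{miss}(\bar y),\ \mathsf{ok}'(x,y_1),\dots,\mathsf{ok}'(x,y_b)\\
\mathit{upto}(x,y)\leftarrow \mathit{done}(x,y),\ \mathit{not}\,\mathit{nonfirst}(y)\\
\mathit{upto}(x,z)\leftarrow \mathit{upto}(x,y),\ lt(y,z),\ \mathit{not}\,gap(y,z),\ \mathit{done}(x,z)\\
\mathsf{ok}(x)\leftarrow \mathit{upto}(x,y),\ \mathit{not}\,\mathit{nonlast}(y).
\end{array}
$$

The first group depends on no other rule. By the splitting theorem (Lifschitz & Turner 1994), we may fix one of its answer sets and evaluate its predicates in the rest of the program. The second group then becomes negation-free. From any set of $\mathsf{ok}'$ atoms, it derives $\mathsf{ok}(x)$ exactly when all $\mathsf{ok}'(x,n_i)$ are present, as $c_1$ does. Since $\mathit{done}$ and $\mathit{upto}$ occur nowhere else, the answer sets for the fixed partition correspond bijectively to those of $\mathcal T(\Pi)$. ∎

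## Properties of Control Programs

We now show that Theorem 1 is asymptotically optimal. Write

$$\Lambda(m,b)=\left(\frac{m}{(1+\varepsilon(b))\,b}\right)^{m},$$

where $\varepsilon(b)=O(b^{-1/5})$ is the function provided by Lemma 3 below. Throughout, $v\ge1$.

**Theorem 2.** *Let $C$ be a function-free, possibly disjunctive control program of width at most $v$ that mentions $c$ names. Suppose $C$ implements a principled semantics on $k$ rules for all large $k$. Then, for all large $k$,*

$$\mu_C(k)\ \ge\ \Lambda(k-c-1,\ v+2).$$

Together with Theorem 1, this determines the optimal growth rate.

**Corollary 1.** *For $v\ge3$, the infimum of $\liminf_k \mu_C(k)^{1/k}/k$ over all $C$ as in Theorem 2 lies between $1/((1+\varepsilon(v+2))(v+2))$ and $1/(v-1)$. It is thus positive for every $v$, and asymptotic to $1/v$.*

For normal programs, correctness at a single $k$ is enough, and function symbols can be admitted.

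**Theorem 3.** *Let $C$ be a normal control program that implements a principled semantics on $k$ rules. Suppose it mentions $c$ of the $k$ names, and $m=k-c-1\ge1$.*

1. *If $C$ is function-free of width at most $v$, then $\mu_C(k)\ge\Lambda(m,v+2)$. Moreover, $\mu_C(k)=1$ implies $c+v\ge k-2$.*
2. *Allow function symbols, and let $b\ge3$. If fewer than $b!/2$ instances of $C$ fire in each answer set of each $\mathcal T_C(\Pi,<)$ with $k$ rules, then $\mu_C(k)\ge\Lambda(m,b)$. Moreover, if $\mu_C(k)=1$ and $m\ge3$, then at least $m!/2$ instances fire in some such answer set.*

The proofs have three steps. The principles force one conclusion to depend on every name. This dependence excludes a certain kind of symmetry in the answer set. Finally, a permutation group without such symmetry is small, so the answer set has many distinct images under renaming.

### Dependence on every name

Let $D$ be a finite set of schemas and $g$ a propositional atom. Let $E(a)$ be a finite set of normal ground rules, each containing a placeholder constant $a$. For a finite nonempty set $\Omega$ of constants occurring in neither, let $\Gamma_\Omega$ be the set of instances of $D\cup\bigcup_{a\in\Omega}E(a)$. Every permutation of $\Omega$ maps $\Gamma_\Omega$ onto itself, and so permutes its answer sets. A constant *occurs* in an instance if it occurs in the schema or in the substitution.

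**Definition 3.** $\Gamma_\Omega$ is *sensitive* if, for every answer set $Y\ni g$ and every $a\in\Omega$, some $Z\subseteq Y\setminus\{g\}$ is closed under the reduct, relative to $Y$, of the instances in which $a$ does not occur.

Given $C$ and $k$, let $n^*$ be the first name not mentioned in $C$. Consider the statically ordered program

$$
\Pi_k:\qquad n^*:\ g\leftarrow \mathit{not}\,h,\qquad\quad a:\ h\leftarrow q(a),\qquad\quad n^*\prec a,
$$

where $a$ ranges over the other $k-1$ names and the $q(a)$ are distinct regular atoms. Let $\Omega$ consist of the $k-c-1$ names other than $n^*$ that $C$ does not mention. Then $\mathcal T_C(\Pi_k)$ has the form $\Gamma_\Omega$. Here $E(a)$ comprises the tag rules for $a$ and the fact $n^*\prec a$, while $D$ comprises $C$ and the remaining ground rules. For fixed $C$, the set $D$ is the same for all large $k$.

**Lemma 1.** *If $C$ implements a principled semantics on $k$ rules, then $\Gamma_\Omega=\mathcal T_C(\Pi_k)$ has an answer set, all its answer sets have regular part $\{g\}$, and it is sensitive.*

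*Proof.* The only answer set of the underlying unordered program is $\{g\}$. It is selected, by (0) for the first rule alone and then by (II) for each further rule. This gives the first two claims.

Let $Y$ be an answer set of $\Gamma_\Omega$, and let $a\in\Omega$. Change the rule named $a$ to $h\leftarrow\mathit{not}\,g$. The changed program has answer sets $\{g\}$ and $\{h\}$, generated by the single rules named $n^*$ and $a$. By (I), $\{g\}$ is no longer selected. So $Y$ is not an answer set of the changed translation $\Delta$.

The programs $\Gamma_\Omega$ (left) and $\Delta$ (right) differ only as follows:

$$
\begin{array}{l|l}
\mathsf{ap}(a)\leftarrow\mathsf{ok}(a),q(a) & \mathsf{ap}(a)\leftarrow\mathsf{ok}(a),\mathit{not}\,g\\
\mathsf{bl}(a)\leftarrow\mathsf{ok}(a),\mathit{not}\,q(a)\ & \mathsf{bl}(a)\leftarrow\mathsf{ok}(a),g.
\end{array}
$$

Since $g\in Y$ and $q(a)\notin Y$, the set $Y$ is closed under $\Delta^Y$. Hence some $Z\subsetneq Y$ is closed under $\Delta^Y$. If $g\in Z$, then $Z$ is also closed under $\Gamma_\Omega^Y$, contrary to the minimality of $Y$. So $g\notin Z$, and $Z$ is as required. ∎

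### Excluded symmetries

**Definition 4.** Let $b\ge3$. A group $G\le\mathrm{Sym}(\Omega)$ *has $b$ twins* if there are tuples $u_1,\dots,u_b$ of a common length $\ell\ge1$, with $b\ell$ distinct entries from $\Omega$, such that $\hat\sigma\in G$ for all $\sigma\in\mathrm{Alt}(b)$. Here $\hat\sigma$ maps $u_i$ entrywise to $u_{\sigma(i)}$ and fixes all other points.

A literal or instance *meets* a tuple if some entry of the tuple occurs in it. Otherwise it *avoids* the tuple.

**Lemma 2.** *Let $Y\ni g$ be an answer set of $\Gamma_\Omega$, let $G$ be its stabiliser in $\mathrm{Sym}(\Omega)$, and let $b\ge3$. In each of the following cases, $G$ does not have $b$ twins.*

1. *$D$ is function-free of width at most $b-2$, and for each $\ell\ge1$ there is a sensitive $\Gamma_{\Omega'}$ with $\Omega'\supseteq\Omega$ and $|\Omega'\setminus\Omega|=\ell$.*
2. *$D$ is normal and $\Gamma_\Omega$ is sensitive. In addition, either $D$ is function-free of width at most $b-2$, or fewer than $b!/2$ instances of its non-ground schemas fire in $Y$.*

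*Proof.* Suppose $u_1,\dots,u_b$ are twins of length $\ell$.

*Case 1.* We extend $Y$ by one more twin. Take $\Omega'$ as in the hypothesis, and let $u_{b+1}$ list $\Omega'\setminus\Omega$. The instances in $\Gamma_{\Omega'}$ that avoid $u_{b+1}$ are exactly those in $\Gamma_\Omega$. Put

$$Y'=\bigcup_{\sigma\in\mathrm{Alt}(b+1)}\hat\sigma(Y).$$

This set is invariant under $\mathrm{Alt}(b+1)$. We claim:

$$\text{the literals of }Y'\text{ that avoid }u_{b+1}\text{ are exactly those of }Y.\tag{1}$$

To see this, let $L\in Y$ and suppose $\hat\sigma(L)$ avoids $u_{b+1}$. Since $L$ occurs in the head of an instance, the set $I$ of indices of the tuples it meets has at most $b-2$ elements. Also $\sigma(I)\subseteq\{1,\dots,b\}$. So some $\tau\in\mathrm{Alt}(b)$ agrees with $\sigma$ on $I$, and $\hat\sigma(L)=\hat\tau(L)\in Y$. This proves (1).

Every instance in $\Gamma_{\Omega'}$ avoids some tuple, so some $\hat\sigma$ moves it into $\Gamma_\Omega$. By invariance and (1), $Y'$ is closed under $\Gamma_{\Omega'}^{Y'}$. A complementary pair in $Y'$ could likewise be moved into $Y$, so $Y'$ is consistent.

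Next,

$$\text{every }Z\subseteq Y'\text{ closed under }\Gamma_\Omega^{Y'}\text{ contains }Y.\tag{2}$$

Indeed, by (1), $Z\cap Y$ is closed under $\Gamma_\Omega^Y$, and $Y$ is minimal.

If $Z\subseteq Y'$ is closed under $\Gamma_{\Omega'}^{Y'}$, then so is each $\hat\sigma^{-1}(Z)$. By (2), $Z$ contains every $\hat\sigma(Y)$, so $Z=Y'$. Thus $Y'$ is an answer set of $\Gamma_{\Omega'}$ containing $g$. Sensitivity at an entry of $u_{b+1}$ now gives a subset of $Y'\setminus\{g\}$ closed under $\Gamma_\Omega^{Y'}$. This contradicts (2).

*Case 2.* Every instance that fires in $Y$ avoids at least two tuples. Under the width bound this is immediate. Under the other hypothesis, an instance meeting $b-1$ tuples would come from a non-ground schema and would have $b!/2$ distinct images under $\mathrm{Alt}(b)$, all firing in $Y$.

Let $Y_0=\emptyset$, and let $Y_{i+1}$ consist of the heads of the instances that fire in $Y$ and have their prerequisites in $Y_i$. These sets are $G$-invariant, and their union is $Y$. Take $Z$ from Definition 3 for an entry of $u_1$. We show by induction that $Z$ contains every literal of $Y_i$ that avoids $u_1$.

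Let $L\in Y_{i+1}$ avoid $u_1$. Choose a firing instance $\iota$ with head $L$ and prerequisites in $Y_i$. If $\iota$ meets $u_1$, choose two tuples $u_j,u_l$ that it avoids, and apply $\hat\sigma$ for a 3-cycle $\sigma$ on $\{1,j,l\}$. The resulting instance fires, has head $L$, has its prerequisites in $Y_i$, and avoids $u_1$. So we may assume that $\iota$ avoids $u_1$. Its prerequisites then lie in $Z$ by induction, and hence $L\in Z$.

In particular $g\in Z$, a contradiction. ∎

### Groups without twins

We use the following known facts. For (F2) and (F3), see Dixon and Mortimer (1996).

- **(F1)** A primitive permutation group of degree $n$ that does not contain $\mathrm{Alt}(n)$ has order less than $50\,n^{\sqrt n}$ (Maróti 2002). For $n\le6$ this bound exceeds $n!$.
- **(F2)** Let $n\ge7$ and let $P$ be $\mathrm{Alt}(n)$ or $\mathrm{Sym}(n)$. Every nontrivial normal subgroup of $P$ contains $\mathrm{Alt}(n)$, which equals its own commutator subgroup. Every automorphism of $P$ is conjugation by an element of $\mathrm{Sym}(n)$.
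- **(F3)** A set of 3-cycles whose supports form a connected hypergraph generates the alternating group on the union of the supports.

**Lemma 3.** *There is a function $\varepsilon(b)=O(b^{-1/5})$ such that, for all $b\ge3$, every group $G\le\mathrm{Sym}(\Omega)$ that does not have $b$ twins satisfies*

$$|G|\le\bigl((1+\varepsilon(b))\,b/e\bigr)^{m},\qquad m=|\Omega|.$$

*Proof.* A group without $b$ twins has no larger number of twins. So it suffices to treat all $b$ above an absolute constant, and we assume that $b$ is large. Put

$$\gamma=b^{-1/5},\qquad w=b^{0.45},\qquad t=(b/e)^2.$$

For $K\le G$, let $\Phi(K)$ be the sum of $\sqrt{|O|}$ over the orbits $O$ of $K$. Then $0\le\Phi(K)\le m$, and splitting an orbit does not decrease its contribution. Choose $H\le G$ to maximise $\ln|H|+\gamma\Phi(H)$. Then

$$|G|\le e^{\gamma m}|H|,\qquad \gamma\bigl(\Phi(K)-\Phi(H)\bigr)\le\ln[H:K]\quad\text{for all }K\le H.\tag{3}$$

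Steps 1–3 show that all orbits of $H$ have at most $t$ points. Step 4 then bounds $|H|$.

*Step 1: small and giant orbits.* For each orbit $O$ of $H$ with $|O|\ge2$, fix a partition into $n_O\ge2$ blocks of size $\beta_O\ge1$ on which $H$ acts primitively. Let $K_O$ be the kernel of this action and $P_O$ its image. Passing from $H$ to $K_O$ raises the contribution of $O$ to $\Phi$ by at least

$$(n_O-\sqrt{n_O})\sqrt{\beta_O}\ \ge\ n_O\sqrt{\beta_O}/4.$$

By (3),

$$\gamma\, n_O\sqrt{\beta_O}\le4\ln|P_O|.\tag{4}$$

Call $O$ *giant* if $n_O\ge7$ and $P_O$ contains $\mathrm{Alt}(n_O)$. If $O$ is not giant, then (F1) and (4), divided by $\sqrt{n_O}$, give $\gamma\sqrt{|O|}\le4(3+\ln|O|)$. For large $b$ this implies $|O|\le w\le t$. If there is no giant orbit, we go to Step 4.

*Step 2: linked orbits.* Choose a giant orbit $O$ for which $n=n_O$ is largest. Put $K=K_O$ and $s=(4\gamma^{-1}\ln n)^2$. By (4), the blocks of every giant orbit have size at most $s$.

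Call a giant orbit $O'$ *linked* if $K_{O'}=K$. In that case $|P_{O'}|=|P_O|$, so $n_{O'}=n$. By (F2), the two actions of $H$ on blocks are equivalent. Number the blocks of all linked orbits compatibly, and let $B_i$ be the union of their $i$th blocks. Then $H$ permutes $B_1,\dots,B_n$ as $P_O$ does. Applying (3) to $K$, and counting the gain on all linked orbits, gives

$$\frac{\gamma n}{4}\sum_{O'\text{ linked}}\sqrt{\beta_{O'}}\le n\ln n.$$

Hence $|B_i|=\sum\beta_{O'}\le\bigl(\sum\sqrt{\beta_{O'}}\bigr)^2\le s$.

Let $O'$ be giant but not linked. Then $K_{O'}\not\subseteq K$, for otherwise $P_O$ would be a proper quotient of $P_{O'}$ and have order at most 2. By (F2), the image of $K_{O'}$ in $P_O$ contains $\mathrm{Alt}(n)$. If two normal subgroups of $H$ have this property, so does their commutator, and therefore so does their intersection.

Let $N$ be the intersection of the $K_{O'}$ over the giant orbits that are not linked, with $N=H$ if there are none. We have shown that the image of $N$ in $P_O$ contains $\mathrm{Alt}(n)$.

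*Step 3: constructing twins.* By Bertrand's postulate there is a prime $p$ with $\max(s,w)<p\le2\max(s,w)$. It is odd. We claim that $n<bp$.

Suppose otherwise. Choose $p$-cycles $\pi_2,\dots,\pi_b\in\mathrm{Alt}(n)$ that all move 1 and have otherwise disjoint supports. Each $\pi_i$ has a preimage $\theta_i\in N$ whose order is a power of $p$, namely a suitable power of any preimage. Such an element fixes pointwise every invariant set of fewer than $p$ points. So $\theta_i$ fixes pointwise:

- every orbit that is not giant;
- every block of a giant orbit that is not linked;
- every $B_j$ with $\pi_i(j)=j$.

Thus the support of $\theta_i$ is the union of the $B_j$ with $\pi_i(j)\ne j$.

Let $u_1$ list $B_1$, and put $u_i=\theta_i(u_1)$ for $2\le i\le b$. These tuples are disjoint. Let $\tau_{ij}\in\mathrm{Sym}(\Omega)$ exchange $u_i$ and $u_j$ entrywise. For distinct $i,j\ge2$, the permutations $\theta_i$ and $\tau_{1i}$ agree on the support of $\theta_j$. Composing from right to left, we obtain

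$$\theta_i\theta_j\theta_i^{-1}\theta_j^{-1}=\tau_{1i}\,(\theta_j\tau_{1i}\theta_j^{-1})=\tau_{1i}\tau_{ji}.\tag{5}$$

So $H$ contains $\hat\sigma$ for a 3-cycle $\sigma$ on each set $\{1,i,j\}$. By (F3), $G$ has $b$ twins. This contradiction proves the claim.

We now have $n<2b\max(16\,b^{0.4}\ln^2 n,\ w)$. For large $b$ this forces $n\le b^2$. Hence $s\le64\,b^{0.4}\ln^2b\le w$, and so $n<2bw$. Every giant orbit therefore has at most $ns\le2b^{1.9}\le t$ points.

*Step 4: the order of $H$.* Put $\lambda=(b/e)\,b^{2/b}$. Then

$$t\,(j-1)!\le\lambda^j\qquad(2\le j\le b).\tag{6}$$

This is clear for $j=2$. For $j=b$ it follows from $(b-1)!\le e\,(b/e)^b$. The other cases follow because $\ln((j-1)!)$ is convex in $j$.

Consider the connected components of the hypergraph formed by the supports of the 3-cycles in $H$. The group $H$ permutes them. By (F3) and the absence of $b$ twins, each has a size $j$ with $3\le j<b$.

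We stabilise these components pointwise, one after another. Fixing one point of a component costs an index of at most $t$ and makes the component invariant. Fixing its other points costs at most $(j-1)!$. By (6), the total index is at most $\lambda^{m-m'}$, where $m'$ is the number of points outside all components.

The resulting subgroup $H'$ acts faithfully on these $m'$ points and contains no 3-cycle. We finish with Bochert's argument. Let $S$ be a smallest set of these points whose pointwise stabiliser in $H'$ is trivial. Suppose $|S|>m'/2$. Then the complement of $S$ is too small to have this property, so some $\sigma\ne1$ in $H'$ has its support inside $S$. Let $\sigma$ move $x$. By minimality, some $\tau\ne1$ in $H'$ fixes $S\setminus\{x\}$ pointwise, and it must move $x$. The supports of $\sigma$ and $\tau$ meet only in $x$, so their commutator is a 3-cycle, by the computation in (5). This is impossible.

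Hence $|S|\le m'/2$ and $|H'|\le t^{m'/2}\le\lambda^{m'}$. It follows that $|H|\le\lambda^m$. By (3), $|G|\le(e^\gamma\lambda)^m$, and $e^\gamma b^{2/b}=1+O(b^{-1/5})$. ∎

*Proof of Theorems 2 and 3.* By Lemma 1, $\mathcal T_C(\Pi_k)$ has an answer set $Y$ with regular part $\{g\}$. Let $G$ be its stabiliser in $\mathrm{Sym}(\Omega)$, where $|\Omega|=m=k-c-1$. The images of $Y$ are $m!/|G|$ distinct answer sets with the same regular part.

For Theorem 2, Lemma 1 also applies to every $k+\ell$, so Lemma 2(1) excludes $b=v+2$ twins. For Theorem 3, Lemma 2(2) excludes $b$ twins, with $b=v+2$ in part 1. In each case, Lemma 3 and $m!\ge(m/e)^m$ give $m!/|G|\ge\Lambda(m,b)$.

Finally, if $\mu_C(k)=1$, then $G=\mathrm{Sym}(\Omega)$, which has $b$ twins whenever $3\le b\le m$. In part 1 this forces $m\le v+1$, that is, $c+v\ge k-2$. In part 2, apply Lemma 2(2) with $b=m$. ∎

## Further Issues and Refinements

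First, we consider preferences with variables. One might hope to translate such a program once, before the data are known, perhaps without using tags at all. Let $\Pi_{\mathrm{var}}$ be

$$
n_0:\ g\leftarrow\mathit{not}\,h,\qquad n(x):\ h\leftarrow d(x),\mathit{not}\,p(x),\qquad n_0\prec n(x)\leftarrow.
$$

A *context* is a finite set $Q$ of unnamed rules of the forms $d(a)\leftarrow$, $p(a)\leftarrow$, and $p(a)\leftarrow g$. The preferred answer sets of $\Pi_{\mathrm{var}}\cup Q$ are obtained by grounding $x$ over the constants of $Q$ and applying $\mathcal T$.

**Theorem 4.** *Let $D$ be a function-free, possibly disjunctive program of width at most $v$. Suppose that, for every context $Q$, the program $D\cup Q$ has an answer set containing $g$ iff $\Pi_{\mathrm{var}}\cup Q$ has a preferred answer set containing $g$. Then for every $m\ge1$ there is a context $Q$ of $2m$ facts such that $\Pi_{\mathrm{var}}\cup Q$ has exactly one preferred answer set, while $D\cup Q$ has at least $\Lambda(m,v+2)$ answer sets.*

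*Proof.* Put $E(a)=\{d(a)\leftarrow,\ p(a)\leftarrow\}$. Let $\Omega$ be any finite nonempty set of constants not in $D$, and let $Q=\bigcup_{a\in\Omega}E(a)$. Each rule $n(a)$ is blocked by a fact. So $\Pi_{\mathrm{var}}\cup Q$ has exactly one preferred answer set, and it contains $g$. Hence $\Gamma_\Omega$ has an answer set containing $g$.

Now replace one fact $p(a)\leftarrow$ by $p(a)\leftarrow g$. In an answer set containing $g$, the rule $n(a)$ is then defeated. Under $\mathcal T$, deriving $g$ requires $\mathsf{bl}(n(a))$ first. This requires $p(a)$, which in turn requires $g$. So no preferred answer set contains $g$.

Therefore no answer set $Y\ni g$ of $\Gamma_\Omega$ remains an answer set after the replacement. But $Y$ remains closed under the changed reduct, so some $Z\subsetneq Y$ is closed under it too. If $g\in Z$, then $p(a)\in Z$ and $Z$ is closed under $\Gamma_\Omega^Y$, which is impossible. Thus every $\Gamma_\Omega$ is sensitive. Lemmas 2(1) and 3 give the bound as before. ∎

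Second, Theorem 2 assumes correctness for all large $k$, whereas Theorem 3 needs only one $k$. For disjunctive programs the weaker assumption is not enough, because they can count by the pigeonhole principle. The construction uses the saturation technique of Eiter and Gottlob (1995).

**Theorem 5.** *For each $k\ge2$ there is a function-free disjunctive control program $C$ of width 3, without constants and with $O(\log k)$ schemas of bounded length, with the following property. For every ordered program $\Pi$ with exactly $k$ names, restriction is a bijection from the answer sets of $\mathcal T_C(\Pi)$ to those of $\mathcal T(\Pi)$.*

*Proof.* Let $s=\lceil\log_2k\rceil$, and write $k-1=\sum_{j=1}^s\kappa_j2^{j-1}$ in binary. Add to $C_0$ the following schemas, for $1\le j\le s$ and $i\in\{0,1\}$:

$$
\begin{array}{l}
\mathit{bit}_{j,0}(x,y)\vee \mathit{bit}_{j,1}(x,y)\leftarrow\qquad\quad \mathit{bit}_{j,i}(x,y)\leftarrow\mathsf{ok}(x)\\
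eq_0(x,y,z)\leftarrow\mathsf{ok}'(x,y),\ \mathsf{ok}'(x,z),\ y\ne z\\
eq_j(x,y,z)\leftarrow eq_{j-1}(x,y,z),\ \mathit{bit}_{j,i}(x,y),\ \mathit{bit}_{j,i}(x,z)\\
\mathit{big}_0(x,y)\leftarrow\qquad\quad \mathit{big}_j(x,y)\leftarrow \mathit{big}_{j-1}(x,y),\ \mathit{bit}_{j,\kappa_j}(x,y)\\
\mathit{big}_j(x,y)\leftarrow \mathit{bit}_{j,1}(x,y)\qquad(\text{only if }\kappa_j=0)\\
\mathsf{ok}(x)\leftarrow eq_s(x,y,z)\qquad\quad \mathsf{ok}(x)\leftarrow \mathit{big}_s(x,y).
\end{array}
$$

For fixed $x$, a choice of one bit per position gives each name $y$ a numerical label. From this choice, $\mathsf{ok}(x)$ follows exactly if some label is at least $k-1$, or two distinct names satisfying $\mathsf{ok}'(x,\cdot)$ share a label. If all $k$ names satisfy $\mathsf{ok}'(x,\cdot)$, one of these must happen. Hence every set closed under the new schemas is closed under $c_1$.

Call the literals in the language of $\mathcal T(\Pi)$ *old*. Let $W$ be a set of old literals containing all $\mathsf{ok}$ atoms. It has a least superset $W^*$ closed under the new schemas, obtained by adding all $\mathit{bit}$ atoms and the resulting $eq$ and $\mathit{big}$ atoms.

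Every $Z\subseteq W$ closed under $c_1$ is the old part of a subset of $W^*$ closed under the new schemas. If $\mathsf{ok}(x)\in Z$, take all bits for $x$. Otherwise, at most $k-1$ names $y$ have $\mathsf{ok}'(x,y)\in Z$. Give these distinct labels from $\{0,\dots,k-2\}$, and give the other names label 0. Then add the derivable $eq$ and $\mathit{big}$ atoms. No further $\mathsf{ok}$ atom follows.

Let $Y$ be an answer set of $\mathcal T_C(\Pi)$, with old part $W$. Then $W$ is consistent and closed under $\mathcal T(\Pi)^W$. So it contains all $\mathsf{ok}$ atoms, and $W^*\subseteq Y$. Any $Z\subseteq W$ closed under $\mathcal T(\Pi)^W$ extends to a subset of $W^*$ closed under $\mathcal T_C(\Pi)^Y$. By the minimality of $Y$, we get $Z=W$ and $Y=W^*$. Thus $W$ is an answer set of $\mathcal T(\Pi)$, and it determines $Y$.

Conversely, let $W$ be an answer set of $\mathcal T(\Pi)$. Then $W^*$ is consistent and closed under its reduct. The old part of any closed subset of $W^*$ is closed under $\mathcal T(\Pi)^W$, so it equals $W$. That subset therefore contains $W^*$. Hence $W^*$ is an answer set. ∎

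Third, we note the limits of the lower bounds. They count answer sets, and so concern enumeration and counting without projection. They do not bound the time needed to find one answer set. They also depend on equality being the only built-in predicate. Given a built-in total order on names, the traversal in Theorem 1 can run over singleton classes without guessing, and the multiplicity is 1. Theorem 2 shows that a fixed function-free control program needs some such additional resource to be one-to-one.

## Comparison with Related Work

The tagging method goes back to Delgrande and Schaub (1997). The translation studied here is that of Delgrande, Schaub, and Tompits (2000a; 2003), and its compiler is described in their system paper (2000b). The journal version suggests shortening $c_1$ to the rules that take part in preferences. Every rule of $\Pi_k$ does so, and Theorem 3 shows that no normal, function-free, one-to-one control program is asymptotically shorter in the worst case. We know of no earlier lower bound on the multiplicity of control programs.

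Eiter, Faber, Leone, and Pfeifer (2003) give fixed meta-interpreters for three preference semantics, including that of $\mathcal T$. They meet a similar universal quantification, over the prerequisites of a rule, and resolve it by iterating along the built-in order of `dlv`. The traversal in Theorem 1 follows that familiar pattern. Gelfond and Son (1997) also use a fixed theory, with lists for rule bodies. Both approaches receive the whole program as data, so they lie outside Definition 2. Our results show what happens when their devices are used for control programs. A built-in order removes the factorial multiplicity. Function symbols can remove it from a fixed normal program only at the price of factorially many firing instances.

Kolaitis (1991) showed that stratified programs cannot express all fixpoint queries, the obstacle being recursion through universal quantifiers. Stable models overcome such limits by guessing, and express all of NP (Schlipf 1995). We measure how many answer sets this guessing must create in the present setting. The renaming argument in Lemma 2(2) is in the spirit of the existential pebble games of Kolaitis and Vardi (1995). Lemma 2(1) adapts the model-theoretic idea of stretching indiscernibles.

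Babai, Cameron, and Pálfy (1982) proved exponential order bounds for permutation groups without large alternating sections. For such groups, bounds with the asymptotic base $b/e$ are known (Maróti 2002; Burness & Shalev 2020). They do not imply Lemma 3, because a group without $b$ twins can have arbitrarily large alternating sections. For $b\ge5$, the symmetric groups acting on two-element subsets are examples. Kempe, Pyber, and Shalev (2006) bound the order of an arbitrary permutation group by its minimal degree, and our Step 2 is close to their treatment of linked orbits. Elements of prime-power order and commutators of small support are classical tools of Jordan and Bochert (see Dixon & Mortimer 1996).

## Conclusion

We have examined whether the control part of compiled preferences can be made a fixed set of function-free schemas, with equality as the only built-in predicate. It can, but for every principled semantics the one-to-one correspondence with preferred answer sets is lost. For the original semantics, the $k$th root of the least possible multiplicity is asymptotic to $k/v$ when first $k$ and then the width $v$ grow, and disjunction does not change this rate. The same lower bound holds for data-independent, function-free translations that leave unnamed rules unchanged. When the control program may depend on $k$, the original long schema has optimal size, up to a constant factor, among normal, function-free, one-to-one control programs, while disjunction reduces the size to $O(\log k)$.
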